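# The Price of Parallel Edges in Covering with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted vertex cover with hard capacities in graphs with parallel edges. Chuzhoy and Naor proved that this problem is as hard as set cover, and they approximated it within a logarithm of the maximum degree. We determine, to first order, how far these two bounds can be improved.

Fix $\alpha\ge0$ and $\epsilon>0$. On $n$-vertex graphs with at most $n^\alpha$ edges between any two vertices, we prove that it is NP-hard to achieve a factor of $(\min\{1+\alpha,2\}-\epsilon)\ln n$. A randomized algorithm shows that the coefficient $\min\{1+\alpha,2\}$ is the right one. Both results extend to hypergraphs of fixed rank $f$, with $f$ in place of 2. They also hold with $n$ replaced by a sufficiently large bound on the ratio between vertex weights. The same construction shows that, unless P = NP, capacitated multi-set multi-cover on $n$ elements has no $O(\log n)$-approximation.

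## 1 Introduction

An instance of *vertex cover with hard capacities* consists of a hypergraph $G=(V,E)$, possibly with parallel edges. Up to $m(v)$ copies of a vertex $v$ may be bought. Each copy costs $w(v)\ge 0$ and can cover $k(v)$ of the edges containing $v$. We want to cover all edges as cheaply as possible.

We assume that every edge has between 2 and $f$ vertices, where the *rank* $f$ is a constant. Three further parameters will matter:

- $n$, the number of vertices;
- $\mu$, the largest number of edges that contain a given pair of vertices, so that simple graphs have $f=2$ and $\mu=1$;
- $W$, the ratio of the largest weight to the smallest, with $W=\infty$ if some weight is zero.

Chuzhoy and Naor [6] gave a 3-approximation for unweighted simple graphs and showed that weights make the problem as hard as set cover. They asked what happens to the unweighted problem when parallel edges are allowed. We consider the effect of parallel edges on the weighted problem.

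**Prior Work** For unweighted simple graphs, Gandhi *et al.* [10] improved the factor to 2. Saha and Khuller [23] obtained a constant factor with parallel edges, and Cheung, Goemans and Wong [5] reduced it. Kao [13] and Wong [26] then achieved the factor $f$ in every rank. A recent preprint [21] shows that beating 2 is NP-hard even for ordinary vertex cover. Parallel edges thus do not affect the best factor for unweighted graphs.

For the weighted problem, Wolsey's analysis of the greedy algorithm [25], reproved combinatorially in [6], gives the factor $1+\ln(\mu n)$. The bound of Bar-Ilan, Kortsarz and Peleg [1] for capacitated facility location likewise grows with the numbers in the input. Combining the reduction of [6] with the hardness of set cover [16, 9, 18, 7] gives a lower bound of $(1-\epsilon)\ln n$. Combining it with Trevisan's bound for small sets [24] gives $(1-o(1))\ln W$. These lower bounds already hold in simple graphs, and we know of no stronger ones for graphs with parallel edges.

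### 1.1 Our Contribution

Fix $f\ge2$, $\alpha\ge0$ and $\epsilon>0$, and put
$$\kappa=\min\{1+\alpha,\,f\}.$$
Our main result, Theorem 11, is that a factor of $(\kappa-\epsilon)\ln n$ is NP-hard to achieve on instances with $\mu\le n^\alpha$. For every sufficiently large $W$, a factor of $(\kappa-\epsilon)\ln W$ is NP-hard to achieve on instances with $\mu\le W^\alpha$. The case $\alpha=0$ recovers the known bounds.

The coefficient $\kappa$ is optimal. With $N=\min\{n,W\}$, Theorems 3 and 8 give a randomized polynomial-time algorithm with expected factor
$$\min\{\ln(\mu N),\ (f+\epsilon)\ln N\}+O_{f,\epsilon}(1).$$
In graphs, the greedy guarantee is therefore optimal to first order until $\mu$ reaches $n$. At that point the threshold is $2\ln n$, twice its value for simple graphs, and further parallel edges do not raise it. We do not determine the lower-order terms.

The doubling has a simple cause. We join two sets of elements by a complete bipartite graph, so that one of the two sides must be covered entirely. An intended solution concentrates on one side. A solution that does not encode a good labeling is forced to divide its effort evenly between the sides, and needs twice as many sets.

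The construction also applies to multi-set multi-cover. Without capacities, Kolliopoulos and Young [14] approximate this problem within $O(\log n)$, where $n$ is the number of elements. With capacities, the bound in [6] is logarithmic in the size of the largest multi-set. We show that it cannot be replaced by $O(\log n)$ unless P = NP.

Section 2 restates the problem as a deletion problem. Section 3 contains the algorithms. Section 4 proves the lower bound and can be read on its own. Section 5 treats multi-set multi-cover.

## 2 Preliminaries

Parallel edges are listed individually, so we may assume $k(v),m(v)\le|E|$. A flow computation tests whether a collection of copies covers all edges [6]. In the algorithms we therefore assume that the instance is feasible and that $OPT>0$.

Consider a hypergraph whose nodes have integer *budgets* $b(v)\ge0$. An *assignment* maps some of the edges to one of their nodes, with at most $b(v)$ edges mapped to $v$. For node sets $A$ and $T$, define
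$$g(A)=|\{e:e\subseteq A\}|-b(A),\qquad D(T)=\max\{g(A):A\cap T=\emptyset\}.$$
By the deficiency form of Hall's theorem, a largest assignment of the edges disjoint from $T$ leaves out exactly $D(T)$ of them. The function $g$ is supermodular, so there is a unique largest set attaining $D(T)$. We call it the *core* $K(T)$. Both $D(T)$ and $K(T)$ can be found by a minimum cut computation.

**Lemma 1** *The function $D$ is non-increasing and supermodular. If $T\subseteq T'$, then $K(T')\subseteq K(T)$. If $v\notin K(T)$, then $D(T\cup\{v\})=D(T)$.*

**Proof:** Monotonicity of $D$ and the last statement follow from the definition. For any $T,T'$, let $A=K(T)$ and $A'=K(T')$. Then
$$D(T)+D(T')\le g(A\cup A')+g(A\cap A')\le D(T\cap T')+D(T\cup T').$$
If $T\subseteq T'$, equality holds throughout. Hence $A\cup A'$ attains $D(T)$, and so $A'\subseteq A$. □

Let $\mathcal C$ be the set of all available copies in our instance. We form a hypergraph on the nodes $V\cup\mathcal C$. It has the edges of $E$, together with $k(v)$ parallel edges $\{v,c\}$ for each copy $c$ of each vertex $v$. The budgets are $b(v)=m(v)k(v)$ and $b(c)=0$. Buying a copy now corresponds to deleting its node. Chandrasekaran, Chekuri and Kulkarni [4] study the general relation between such deletion problems and submodular cover.

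**Lemma 2** *A set $X\subseteq\mathcal C$ is a feasible cover if and only if $D(X)=0$. For every node set $T$, the core $K(T)$ contains all copies outside $T$. It also contains every vertex $v\notin T$ that has no copy in $T$.*

**Proof:** If all edges disjoint from $X$ are assigned, each copy of $v$ outside $X$ uses $k(v)$ units of the budget of $v$. The budget left for $E$ is exactly the capacity of the bought copies. This proves the first statement. Adding a copy to a node set never decreases $g$. Neither does adding a vertex whose copies are all present. □

By Lemmas 1 and 2, the indicator vector $x$ of any feasible cover satisfies
$$\sum_{c\in\mathcal C}\big(D(T)-D(T\cup\{c\})\big)\,x_c\ \ge\ D(T)\qquad\text{for all }T\subseteq V\cup\mathcal C.\tag{1}$$
These are Wolsey's inequalities [25], with $T$ also allowed to contain vertices.

We use two classical facts. The first is Harris's inequality [12]: if a random set contains each element independently, then the probability of an intersection of decreasing events is at least the product of their probabilities. The second follows from the convexity of the Lovász extension [15]: for a submodular function $\sigma$ and any random set $S$,
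$$\int_0^1\sigma\big(\{v:\Pr[v\in S]\ge z\}\big)\,dz\ \le\ \mathbf E\,\sigma(S).\tag{2}$$

## 3 Weighted Vertex Cover with Hard Capacities

### 3.1 A Simple Algorithm for Few Parallel Edges

All degrees are below $\mu n$, so the greedy algorithm has factor at most $1+\ln(\mu n)$. To replace $n$ by $W$, we precede it with the randomized rounding of [6]. Scale the weights to lie in $[1,W]$, and let $(x,y)$ minimize $\sum_v w(v)x(v)$ subject to
$$\sum_{v\in e}y(e,v)=1,\qquad 0\le y(e,v)\le x(v)\le m(v),\qquad \sum_{e\ni v}y(e,v)\le k(v)x(v).$$

**Step 1: (Rounding)** Let $U=\{v:x(v)\ge 1/(2f^2)\}$. Buy $\lceil x(v)\rceil$ copies of each $v\in U$. Independently buy one copy of each other vertex $v$ with probability $2f^2x(v)$.

**Step 2: (Greedy completion)** Until all edges can be covered, buy a copy that minimizes the cost per additional edge that can be covered.

**Analysis** Step 1 has expected cost at most $2f^2\,OPT$. Let $Q$ be the number of edges left out by a best partial cover after this step. We bound $Q$ by exhibiting a fractional cover, which suffices by the integrality of flows.

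Give each edge $e$ an *owner* $u\in e$ with $y(e,u)\ge1/f$. The owners lie in $U$, and there are at most $f\cdot OPT$ of them. A bought vertex $v\notin U$ covers the fraction $y(e,v)/(f^2x(v))$ of each edge $e\ni v$, which respects its capacity. Let $Y_e$ be the total fraction of $e$ covered in this way, and let $r_e=\sum_{v\in e\setminus U}y(e,v)$. Then $Y_e\le1/f$ and $\mathbf EY_e=2r_e$. The owner $u$ is asked to cover $y(e,u)+r_e-Y_e\ge0$, and the other vertices of $U$ keep their shares.

Fix an owner, and let $r$ and $Y$ be the sums of $r_e$ and $Y_e$ over the edges it owns. Its capacity is exceeded by at most $(r-Y)^+$, and we discard the excess. Grouping by the vertices outside $U$ writes $Y$ as a sum of independent terms in $[0,\mu]$. Hence $\mathbf{Var}\,Y\le2\mu r$. For $r>0$ we have $(r-Y)^+\le(2r-Y)^2/(4r)$, so the expected excess is at most $\mu/2$. Thus $\mathbf EQ\le f\mu\,OPT/2$.

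Suppose $j>0$ edges remain during Step 2. By submodularity, the greedy price is at most $\min\{W,OPT/j\}$. Step 2 therefore costs at most
$$\int_0^Q\min\{W,OPT/z\}\,dz\le OPT\big(1+\ln(1+QW/OPT)\big).$$
Jensen's inequality now gives the following.

**Theorem 3** *For fixed rank $f$, there is a randomized polynomial-time algorithm with expected approximation factor $\ln(\mu\min\{n,W\})+O_f(1)$.*

### 3.2 Removing a Node from the Core

To obtain a bound independent of $\mu$, we measure progress by nodes rather than by edges. The next lemma says that if random deletions reduce $D$ at some exponential rate, then some node leaves the core at nearly $1/f$ times that rate.

**Lemma 4** *Let $\gamma>0$ satisfy $\beta:=16\gamma^{1/f}<1$. There is a positive integer $J=J(f,\gamma)$ with the following property. Take any hypergraph of rank at most $f$ with budgets, and suppose $\Delta:=D(\emptyset)>0$. Let $X$ be a random set containing each node independently, and let $R_j$ be the union of $j$ independent samples of $X$. If*
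$$\mathbf E\,D(R_j)\le\gamma^j\Delta\qquad(1\le j\le J),$$
*then some $v\in K(\emptyset)$ satisfies $\Pr[v\in K(R_J)]\le\beta^J$.*

**Proof:** Write $C=K(\emptyset)$, $\lambda=\beta/8$ and $q_v(j)=\Pr[v\in K(R_j)]$. Assume that $q_v(J)>\beta^J$ for all $v\in C$. We will cover almost all of $C$ by pieces of sampled cores, and use these pieces to show that $\mathbf E\,D(X)$ is too large. Below, $o(1)$ denotes a quantity that depends only on $f,\gamma,J$ and tends to zero as $J$ grows.

*Choosing a time for each node.* Let $j_0=\lfloor J/\log_2(2/\beta)\rfloor$, and fix $v\in C$. The quantity $q_v(j)(2/\beta)^j$ is at most $2^J$ at $j=j_0$ and exceeds $2^J$ at $j=J$. At a step where it crosses this value, we have $j_0\le j<J$ and
$$q_v(j+1)>(\beta/2)\,q_v(j),\qquad q_v(j+1)>2^J(\beta/2)^{j+1}.$$
For a node set $R$, let $p_v(R)=\Pr_X[v\in K(R\cup X)]$. This is zero unless $v\in K(R)$, and $\mathbf E\,p_v(R_j)=q_v(j+1)$. Therefore
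$$\Pr[p_v(R_j)\ge2\lambda]\ \ge\ q_v(j+1)-2\lambda q_v(j)\ >\ 2^{J-1}(\beta/2)^{j+1}.\tag{3}$$

*Choosing the pieces.* On sets disjoint from $R$, the function $\sigma_R(A)=D(R)-g(A)$ is non-negative and submodular. Moreover, $\sigma_R(K(R\cup X))\le D(R)$ for every $X$. By (2), there is $z\in[\lambda,2\lambda]$ such that the set $A(R)=\{v:p_v(R)\ge z\}\subseteq C$ satisfies $\sigma_R(A(R))\le D(R)/\lambda$. Submodularity and non-negativity then give, for every $X$,
$$\sigma_R\big(A(R)\cap K(R\cup X)\big)\le 2D(R)/\lambda.\tag{4}$$

For each $j$ with $j_0\le j<J$, draw $\lceil(2/\beta)^{j+1}\rceil+1$ samples of $R_j$, all independently. List all these samples as $R^1,\dots,R^M$, so that $M\le3J(2/\beta)^J$. Put
$$A_i=A(R^i),\qquad U=\bigcup_iA_i,\qquad \Lambda=\sum_i2D(R^i)/\lambda.$$
Since $2\gamma/\beta\le1/8$ and $j_0$ tends to infinity with $J$,
$$\mathbf E\Lambda\le\frac6\lambda\sum_{j\ge j_0}(2/\beta)^{j+1}\gamma^j\Delta=o(1)\Delta.\tag{5}$$
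By (3), a given node of $C$ is missed by all the pieces with probability at most $\eta=\exp(-2^{J-1})$. This remains true if any one specified piece is ignored.

*The union of the pieces has large value.* Fix an assignment $\varphi$ of the edges inside $C$ that leaves out $\Delta$ of them. Since $g(C)=\Delta$, it uses the whole budget of every node of $C$. For $A\subseteq C$, let $\mathrm{out}(A)$ count the edges $e\not\subseteq A$ with $\varphi(e)\in A$. Then
$$g(A)=|\{\text{unassigned edges inside }A\}|-\mathrm{out}(A).$$
In particular, $\mathrm{out}(A_i)\le\Delta-g(A_i)\le(1+1/\lambda)\Delta$.

An edge counted by $\mathrm{out}(U)$ is counted by some $\mathrm{out}(A_i)$ and has a node missed by all the other pieces. Conditioned on $R^i$, the latter event has probability at most $f\eta$. Consequently,
$$\mathbf E\,g(U)\ge(1-f\eta)\Delta-f\eta M(1+1/\lambda)\Delta=(1-o(1))\Delta.\tag{6}$$

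*Combining assignments.* Now fix $R^1,\dots,R^M$. Let $\varphi_i$ be a largest assignment of the edges disjoint from $R^i$. Consider any sequence $\mathcal B=(B_1,\dots,B_M)$ with $B_i\subseteq A_i$, and let $B$ be its union. The *index* of $v\in B$ is the least $i$ with $v\in B_i$. A node $v$ of index $i$ *claims* an edge $e$ if $e\subseteq B_i$ and $\varphi_i(e)=v$. Let $F(\mathcal B)$ be the set of unclaimed edges inside $B$. We show that
$$|F(\mathcal B)|-\sum_i\sigma_{R^i}(B_i)\ \le\ g(B)\ \le\ |F(\mathcal B)|.\tag{7}$$

A node claiming $e$ has the largest index $i$ among the nodes of $e$, and it equals $\varphi_i(e)$. Hence no edge is claimed twice, and $|F(\mathcal B)|-g(B)$ is the total budget in $B$ not used by claims. This amount is non-negative. For each $i$,
$$\sum_{v\in B_i}\big(b(v)-|\{e\subseteq B_i:\varphi_i(e)=v\}|\big)\le D(R^i)-g(B_i)=\sigma_{R^i}(B_i),$$
and every term on the left is non-negative. So the nodes of index $i$ leave at most $\sigma_{R^i}(B_i)$ units unused. This proves (7).

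*The contradiction.* Let $F=F(A_1,\dots,A_M)$, and let $i(v)$ be the index of $v$ in this sequence. By (7), $|F|\ge g(U)$. Draw a fresh $X$ and put $B_i=A_i\cap K(R^i\cup X)$.

Take $e\in F$, and suppose that $v\in K(R^{i(v)}\cup X)$ for every $v\in e$. Then all nodes of $e$ keep their indices. Any claim on $e$ in the new sequence would also have been a claim in the old one, so $e\in F(\mathcal B)$. Each of these at most $f$ events is decreasing in $X$ and has probability at least $\lambda$. By Harris's inequality, they hold together with probability at least $\lambda^f=2^f\gamma\ge4\gamma$.

The set $B$ is disjoint from $X$. Thus (4) and (7) give
$$\mathbf E\,D(X)\ge4\gamma|F|-\Lambda\ge4\gamma\,g(U)-\Lambda.$$
Averaging over $R^1,\dots,R^M$ and using (5) and (6), we obtain $\gamma\Delta\ge(4\gamma-o(1))\Delta$. This is false for large $J$. □

### 3.3 An Algorithm for Any Number of Parallel Edges

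Fix $\epsilon>0$. Choose an integer $L$ so large that, with $\gamma=2e^{-L}$ and $\beta=16\gamma^{1/f}$, we have $2\beta\le e^{-L/(f+\epsilon)}\le1/2$. Take $J$ from Lemma 4 and set
$$t=JL,\qquad \rho=e^{-t/(f+\epsilon)}.$$
These are constants, and $2\beta^J\le\rho\le1/2$.

We work in the hypergraph of Lemma 2. Given $x\in[0,1]^{\mathcal C}$, let $R(s)$ contain each copy $c$ independently with probability $1-e^{-sx_c}$. The union of independent samples of $R(s)$ and $R(s')$ is distributed as $R(s+s')$. Call a vertex *heavy* if its copies have total $x$-value at least $1/(4t)$, and let $Z_0=\{c:x_c\ge1/(4t)\}$.

An *elimination order* for $x$ is a sequence of distinct heavy vertices $u_1,\dots,u_r$ such that the sets $Z_i=Z_0\cup\{u_1,\dots,u_i\}$ satisfy
$$D(Z_r)=0,\qquad \Pr\big[u_i\in K(Z_{i-1}\cup R(t))\big]\le\rho\quad(1\le i\le r).$$

**Lemma 5** *Given $x\in[0,1]^{\mathcal C}$, one can find either an elimination order or a violated inequality (1) in randomized polynomial time, with exponentially small error probability.*

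**Proof:** We build the order one vertex at a time. Let $Z$ be the current set, and suppose $D(Z)>0$. For each heavy $u\notin Z$, estimate $\Pr[u\in K(Z\cup R(t))]$ within $\rho/4$ by sampling. If some estimate is at most $3\rho/4$, append that vertex.

Otherwise, every heavy vertex outside $Z$ lies in $K(Z\cup R(t))$ with probability greater than $\rho/2\ge\beta^J$. By Lemma 2, every other node outside $Z$ lies there with probability at least $e^{-1/4}>\beta^J$. Put $H(s)=\mathbf E\,D(Z\cup R(s))$. Apply Lemma 4 after deleting $Z$, with $X=R(L)\setminus Z$. It gives $j\in\{1,\dots,J\}$ with
$$H(jL)>\gamma^jD(Z)\ge2e^{-jL}D(Z).$$

We now use the continuous-time argument of Calinescu *et al.* [2]. Let $\nu(s)$ be the probability that $T=Z\cup R(s)$ violates (1). The derivative $H'(s)$ is minus the expected left side of (1) for this $T$. Hence $H'(s)\le-H(s)+\nu(s)D(Z)$, and so
$$H(s)\le\Big(e^{-s}+\int_0^s\nu(z)\,dz\Big)D(Z).$$
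It follows that $\int_0^t\nu(z)\,dz\ge e^{-t}$. Choosing $s$ uniformly in $[0,t]$ and sampling $R(s)$ therefore finds a violated inequality with constant probability. Repetition makes all errors exponentially small. □

A random sample may fail to remove a few vertices of the order from their cores. The next lemma repairs each failure with a constant expected number of copies. It is a one-sided form of Marton's coupling method [17], made algorithmic in the manner of Etesami, Mahloujifar and Mahmoody [8].

**Lemma 6** *Let $\mathcal F$ be a family of subsets of an $M$-element set, closed under supersets and with a polynomial-time membership test. Suppose that choosing each element $c$ independently with probability $p_c\le1/4$ gives a member of $\mathcal F$ with probability at least $1/2$. Let $Y$ be chosen in the same way with probabilities $4p_c$. Given $Y$, a randomized polynomial-time procedure finds a set $Q$ with $Y\cup Q\in\mathcal F$. Over the choice of $Y$ and the procedure's coins, $\mathbf E|Q|\le3$.*

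**Proof:** We build a set by deciding on the elements in turn. Let $P$ be the probability of ending in $\mathcal F$ if all undecided elements are sampled with probabilities $p_c$. For the next element $c$, let $P_1\ge P_0$ be the values of $P$ after including and excluding it. We either *force* $c$, including it and adding it to $Q$, or include it exactly when $c\in Y$. The choice is made before looking at whether $c\in Y$.

Suppose for now that we always force when $P_1>4P_0$ and never force when $P_1<2P_0$. Then $P$ stays positive, so the final set belongs to $\mathcal F$. In a forced step, $P\le\frac58P_1$, so $1/P$ falls by at least $3/5$. In any other step, $a=P_1/P_0$ lies in $[1,4]$, and $1/P$ is multiplied in expectation by
$$\big(1+p_c(a-1)\big)\big(1-4p_c(a-1)/a\big)\le1.$$
Thus $1/P+\frac35|Q|$ is a supermartingale that starts at 2 or less. This gives $\mathbf E|Q|\le5/3$. By the maximal inequality, $P$ drops below $1/(4M)$ at some point with probability at most $1/(2M)$.

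To implement the rule, estimate $P_0$ and $P_1$ within $1/(100M)$, and force when the estimate of $P_1$ exceeds three times that of $P_0$. Polynomially many samples make all estimates accurate except with probability $1/(2M)$. As long as the estimates are accurate and $P\ge1/(4M)$, the rule above is obeyed. Stop the supermartingale when either condition first fails, which happens with probability at most $1/M$. If the final set is not in $\mathcal F$, output the entire ground set. Then $\mathbf E|Q|\le5/3+M\cdot(1/M)<3$. □

We can now describe the algorithm. Let $N=\min\{n,W\}$.

**Step 1: (Finding an order)** Guess $B$ with $OPT\le B\le(1+\epsilon)OPT$, and discard all copies of weight above $B$. Run the ellipsoid method [11] on the constraints (1), $\sum_cw(c)x_c\le B$ and $x\in[0,1]^{\mathcal C}$. Check the last two directly, and use Lemma 5 to separate (1). The constraints are feasible, so within polynomially many steps we obtain a vector $x$ of cost at most $B$ with an elimination order. This use of the ellipsoid method follows Carr *et al.* [3].

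**Step 2: (Sampling)** Let $\ell=\lceil(f+\epsilon)(\ln N)/t\rceil$. Buy $Z_0$ and a sample $X$ of $R(\ell t)$. For $c\notin Z_0$, let $p_c=1-e^{-tx_c}\le1/4$. Also buy a set $Y$, independent of $X$, that contains each $c\notin Z_0$ independently with probability $4p_c$.

**Step 3: (Repair)** For each $i$ with $u_i\in K(Z_{i-1}\cup X)$, apply Lemma 6 to $Y$ and the family
$$\mathcal F_i=\{S\subseteq\mathcal C\setminus Z_0: u_i\notin K(Z_{i-1}\cup S)\}.$$
Buy the resulting set $Q_i$.

### 3.4 Analysis

**Feasibility** Let $S\supseteq Z_0$ be the set of all bought copies. Cores only shrink under deletion, so $u_i\notin K(Z_{i-1}\cup S)$ for every $i$. Lemma 1 gives
$$D(S)=D(S\cup Z_1)=\dots=D(S\cup Z_r)=0.$$
Hence $S$ is a feasible cover.

**Cost** The sets $Z_0$ and $Y$ each have expected cost at most $4tB$. The set $X$ has expected cost at most $\ell tB\le((f+\epsilon)\ln N+t)B$.

The set $X$ is a union of $\ell$ independent samples of $R(t)$. A given $u_i$ needs repair only if it stays in the core under each of them, which has probability at most $\rho^\ell\le1/N$. This event is independent of $Y$. Step 3 therefore buys at most $3r/N$ copies in expectation.

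- If $N=n$, then $r\le n$ and each copy costs at most $B$. The expected cost of Step 3 is at most $3B$.
- If $N=W$, scale the weights to lie in $[1,W]$. There are at most $4tB$ heavy vertices, so the expected cost of Step 3 is at most $12tB$.

The total is at most $((f+\epsilon)\ln N+21t)B$ in expectation. If an error in Step 1 prevents us from obtaining a cover, we return all copies of weight at most $B$. Any output costs at most $|\mathcal C|B$, so these rare errors add only $O(B)$ to the expectation. We try the polynomially many guesses for $B$ and keep the cheapest feasible output. Rescaling $\epsilon$ proves the following.

**Theorem 8** *For fixed rank $f$ and fixed $\epsilon>0$, there is a randomized polynomial-time algorithm with expected approximation factor $(f+\epsilon)\ln\min\{n,W\}+O_{f,\epsilon}(1)$.*

## 4 Hardness Results

We reduce from *label cover*. An instance is a biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma$, and a map $\pi_e:\Sigma_A\to\Sigma$ for every edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. The *value* is the largest fraction of edges that one labeling satisfies. Distinguishing value 1 from value at most $\delta$ is NP-hard in each of the following settings.

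- **(LC1)** The number $\delta\in(0,1/2)$ is any constant, and the degrees and alphabet sizes are at most $\delta^{-c_0}$ for an absolute constant $c_0$. This follows from parallel repetition [22] applied to the regular instances of [9].
- **(LC2)** The instance has size $M$, the alphabets have size at most $M$, and $\delta=(\log M)^{-3}$. This is [7, Corollary 1.4], obtained by repeating the biregular instances of [19]; see also [18].

We also use the *anti-universal sets* of Naor, Schulman and Srinivasan [20]. For fixed $q\ge2$ and any $r$, they construct a family $\mathcal G$ of maps $\Sigma\to[q]$ with
$$|\mathcal G|\le\Big(\frac q{q-1}\Big)^r r^{O(\log r)}\log|\Sigma|,\tag{8}$$
deterministically and in time polynomial in $|\Sigma|$ and $2^r$. Given at most $r$ distinct labels, each with one forbidden value in $[q]$, some map in $\mathcal G$ avoids all the forbidden values.

### 4.1 A Partition System on the Edges of a Hypergraph

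Our gadget is based on the partition systems of Lund and Yannakakis [16] and Feige [9]. The new feature is that the objects to be covered are the edges of a hypergraph with few points, and a set covers an edge by containing one of its points.

Fix positive integers $q\ge2$ and $p\le h\le fp$. Choose sets $I_1,\dots,I_f\subseteq\mathbb Z_h$, each of size $p$, whose union is $\mathbb Z_h$. Given an integer $\ell$, let $\mathcal G$ be as above with $r=\lceil\ell/h+\sqrt\ell\rceil$, and put $s=|\mathcal G|$.

Encode the labels of $\Sigma$ as 0/1 vectors of length $\lceil\log_2|\Sigma|\rceil$. Let $\mathcal T$ be the family of maps $\sigma\mapsto\langle z,\sigma\rangle\bmod h$, indexed by the vectors $z$ over $\mathbb Z_h$ of that length. Then $|\mathcal T|=|\Sigma|^{O_h(1)}$. Two distinct labels collide under a random $\tau\in\mathcal T$ with probability exactly $1/h$, since their difference has a coordinate equal to $\pm1$.

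The gadget is defined as follows.

- A *point* is a triple $(\tau,i,\psi)$, where $\tau\in\mathcal T$, $i\in[f]$ and $\psi=(\psi_c)_{c\in I_i}\in\mathcal G^{I_i}$.
- For each $\tau\in\mathcal T$ and $\psi\in\mathcal G^{\mathbb Z_h}$, there is a *hyperedge* $\{(\tau,i,\psi|_{I_i}):i\in[f]\}$.
- A pair $(\sigma,j)\in\Sigma\times[q]$ *marks* the point $(\tau,i,\psi)$ if $\tau(\sigma)\in I_i$ and $\psi_{\tau(\sigma)}(\sigma)=j$.

There are $f|\mathcal T|s^p$ points, and each lies in exactly $d=s^{h-p}$ hyperedges.

**Lemma 9** *For every $\sigma$, the pairs $(\sigma,1),\dots,(\sigma,q)$ together mark a point of every hyperedge. For any collection of at most $\ell$ pairs with distinct labels, some hyperedge has no marked point.*

**Proof:** Consider the hyperedge given by $\tau$ and $\psi$. Choose $i$ with $\tau(\sigma)\in I_i$. Its $i$th point is marked by $(\sigma,\psi_{\tau(\sigma)}(\sigma))$.

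Now take $\ell'\le\ell$ pairs with distinct labels. Let $n_c$ count those whose label is sent to $c$ by a random $\tau$. The collision probability gives $\mathbf E\sum_cn_c^2=\ell'+\ell'(\ell'-1)/h$, and therefore
$$\mathbf E\sum_c(n_c-\ell'/h)^2\le\ell'.$$
So some $\tau$ has $n_c\le r$ for all $c$. For each $c$, choose $\psi_c\in\mathcal G$ such that $\psi_c(\sigma)\ne j$ for all given pairs $(\sigma,j)$ with $\tau(\sigma)=c$. No point of the resulting hyperedge is marked. □

### 4.2 The Reduction

Let $t$ be a positive integer, and set $\ell=(q+1)t$. For each $b\in B$ and each $q$-tuple $(e_1,\dots,e_q)$ of edges at $b$, with repetitions allowed, take a separate copy of the gadget. Write $e_j=(a_j,b)$. Let $\mathcal H$ be the disjoint union of these gadgets, and let $P$ be its set of points.

For each $a\in A$ and $\xi\in\Sigma_A$, define a set $S_{a,\xi}\subseteq P$. In every gadget, and for every $j$ with $a_j=a$, it contains the points marked by $(\pi_{e_j}(\xi),j)$. Call a collection of these sets *good* if its union meets every hyperedge of $\mathcal H$.

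**Lemma 10** *If the label cover instance has value 1, there is a good collection of $|A|$ sets. If its value is at most $\delta\le(q+1)^{-5}t^{-2}$, every good collection has more than $t|A|$ sets.*

**Proof:** Given a labeling that satisfies all edges, take $S_{a,\xi}$ for each $a$ and its label $\xi$. In each gadget all $q$ projected labels agree, so the collection is good by Lemma 9.

For the second statement, take a collection of at most $t|A|$ sets. Let $L(a)$ be the list of labels $\xi$ for which it includes $S_{a,\xi}$. Say that edges $e=(a,b)$ and $e'=(a',b)$ *agree* if $L(a)$ and $L(a')$ both have size at most $\ell$ and $\pi_e(L(a))$ meets $\pi_{e'}(L(a'))$.

Two independent random edges at a random $b$ agree with probability at most $\ell^2\delta$. To see this, give each $a$ a random label from its list. Let each $b$ independently choose an incident edge $e'=(a',b)$ and take the projection of a random member of $L(a')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the agreement probability divided by $\ell^2$.

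Now choose a gadget uniformly at random. By biregularity, $\mathbf E\sum_j|L(a_j)|\le qt$. This sum is therefore at most $\ell$ with probability at least $1/(q+1)$. The probability that the edges in some two positions agree is at most $q^2\ell^2\delta<1/(q+1)$. Hence there is a gadget in which the sum is at most $\ell$ and no two positions agree. Its covered points are those marked by at most $\ell$ pairs with distinct labels. By Lemma 9, the collection is not good. □

We turn this into a capacitated instance by extending the reduction of [6].

- There is one vertex for each point and one for each set $S_{a,\xi}$. All multiplicities are 1.
- The edges are the hyperedges of $\mathcal H$, together with $d$ parallel edges $\{S,u\}$ whenever the point $u$ belongs to the set $S$.
- A set vertex has capacity equal to its degree. A point has capacity $d$ times the number of sets containing it.

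The instance has rank $f$, and $\mu\le d$.

A good collection, together with all points, is a feasible cover. The bought sets cover their own edges, and the points cover the edges to the other sets. A point in a bought set then has at least $d$ spare units of capacity, enough for all its hyperedges.

Conversely, in a feasible cover, a point in no bought set spends its entire capacity on edges to sets. It can cover no hyperedge of $\mathcal H$. Hence the bought sets form a good collection.

### 4.3 Choosing the Parameters

**Theorem 11** *Fix $f\ge2$, $\alpha\ge0$ and $\epsilon>0$, and let $\kappa=\min\{1+\alpha,f\}$. The following hold for vertex cover with hard capacities in rank $f$, even with unit multiplicities.*

*(a) It is NP-hard to approximate the optimum within $(\kappa-\epsilon)\ln n$ on instances with weights in $\{0,1\}$ and $\mu\le n^\alpha$.*

*(b) For every sufficiently large integer $W$, it is NP-hard to approximate the optimum within $(\kappa-\epsilon)\ln W$ on instances with weights in $\{1,W\}$ and $\mu\le W^\alpha$.*

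**Proof:** Write $\theta=(q+1)/(q-1)$. Choose $p\le h\le\kappa p$ and $q$ so that
$$\frac h{p\theta^2}>\kappa-\epsilon.$$
In both parts, $t$ will tend to infinity and $\ln\ln|\Sigma|=o(t)$. Since $\ln(q/(q-1))\le1/(q-1)$, the bound (8) gives
$$\ln s^p\le\theta tp/h+o(t).\tag{9}$$
Also $h-p\le\alpha p$, so
$$\mu\le s^{h-p}\le(s^p)^\alpha.\tag{10}$$

(a) Start from (LC2), and let $t=\lceil K\ln M\rceil$ for a large constant $K$. Lemma 10 applies once $M$ is large. Give the sets weight 1 and the points weight 0. The optimum is then either at most $|A|$ or greater than $t|A|$. Since $r=O(\log M)$, the reduction takes polynomial time.

The number of vertices satisfies $s^p\le n\le M^{O(1)}s^p$, where the exponent does not depend on $K$. By (10), $\mu\le n^\alpha$. By (9), a sufficiently large $K$ gives $\ln n\le\theta^2tp/h$ for all large $M$. Hence $t>(\kappa-\epsilon)\ln n$.

(b) Let $t=\lfloor h\ln W/(p\theta^2)\rfloor$, and start from (LC1) with $\delta=t^{-3}$. Lemma 10 applies once $W$ is large. Give the sets weight $W$ and the points weight 1.

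By (9), $s^p\le W^{1/\theta+o(1)}$. For large $W$, (10) therefore gives $\mu\le W^\alpha$. The degrees and alphabet sizes are polynomial in $t$, so
$$|P|\le|A|\,t^{O(1)}s^p=o(W)\,|A|.$$
The optimum is either at most $(1+o(1))W|A|$ or greater than $tW|A|$. The gap is $(1-o(1))t$, which exceeds $(\kappa-\epsilon)\ln W$ for large $W$. □

## 5 Extension to Multi-set Multi-cover

In *capacitated multi-set multi-cover* [6, Section 6.2], each element has a demand. A bought multi-set can supply an element with as many units as the number of times it contains that element. The total it supplies is limited by its capacity. The goal is to meet all demands at minimum cost.

**Theorem 12** *For every constant $C$, capacitated multi-set multi-cover on $n$ elements is NP-hard to approximate within $C\ln n$. This holds even with costs in $\{0,1\}$ and one available copy of each multi-set.*

**Proof:** Use the construction of Theorem 11(a) with $f\ge\max\{2,C+1\}$, $\alpha=f-1$ and $\epsilon=1/2$. The elements are the points of $P$, each with demand $d$. Each set $S_{a,\xi}$ becomes a multi-set of cost 1 that contains each of its points $d$ times and has capacity equal to its size. Each hyperedge of $\mathcal H$ becomes a set of cost 0 and capacity $f-1$ that contains each of its $f$ points once.

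Buy all sets of cost 0 and some collection of the others. A point in a bought set of cost 1 can receive its whole demand from that set. Any other point needs one unit from each of its $d$ hyperedges. These needs can be met exactly when no hyperedge consists entirely of such points, that is, when the collection is good.

By Lemma 10, the gap is $t$. The number of elements is at most the number of vertices in Theorem 11(a), so $t>C\ln|P|$. □
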